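# The Optimal Parameter of Regularized Least Squares as a Function of the Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case optimal regularization parameter is the one that minimizes a prescribed quantile of the expected risk. Selection rules derived from error bounds increase the parameter when more confidence is required. We show that the true optimum behaves differently. For Sobolev kernels, random inputs and Gaussian noise, we find the quantiles of the risk with an exact leading term and matching upper and lower bounds on the remainder, down to exponentially small failure probabilities. As the confidence grows, the optimal parameter first drops by a power of the number of examples, and only afterwards increases. We find the turning point and all the exponents. For regression functions in the range of the kernel integral operator, the reversal already occurs at fixed levels: on large samples, 99% confidence calls for strictly less regularization than 95%.

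*Key words and phrases:* Model selection, Confidence level, Quantiles of the risk, Regularized least-squares algorithm.

## 1. Introduction

The performance of a learning algorithm depends on the examples it receives, and so it is a random variable. Before a parameter of the algorithm can be called optimal, one has to decide which feature of this random variable should be made small.

We consider this issue for the regularized least-squares algorithm. From a training set $D=(x_i,y_i)_{i=1}^\ell$, it returns the minimizer $f_D^\lambda$ of
$$\frac1\ell\sum_{i=1}^\ell (y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2$$
over a reproducing kernel Hilbert space $\mathcal H$. De Vito, Caponnetto and Rosasco [6] defined the *worst-case* optimal parameter as the minimizer of the $(1-\eta)$-quantile of the risk. They then replaced the quantile by an upper bound, whose minimizer increases with the confidence $1-\eta$. This agrees with the view of regularization as a protection against bad training sets.

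We ask how the minimizer of the quantile itself depends on $\eta$. To our knowledge this has not been studied. Upper bounds of optimal order in $\ell$ are given in [5], [11], [13], and lower bounds for typical training sets in [14], [15]. The dependence of minimax rates on $\eta$ is treated, up to constant factors, in [7], [16]. Large deviations of ridge regression in high-dimensional linear models, with a fixed penalty, are studied in [19]. The closest question is considered in [3], [8], where a smoothing parameter is tuned to a quantile of the error in estimating one linear functional. There a high quantile is roughly the bias plus a large multiple of the standard deviation, so very high confidence does call for more smoothing.

For the expected risk the answer is different. As an example, let $\mathcal H$ be the second-order Sobolev space on an interval, let the regression function be a nonzero element of the range of the kernel integral operator, and put $\tau=\log(1/\eta)$. We prove that
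$$
\lambda_{\rm opt}(\ell,\eta)\asymp
\begin{cases}
\ell^{-4/9}, & \log 4\le\tau\le \ell^{1/9},\\
(\ell\tau)^{-2/5}, & \ell^{1/9}\le\tau\le\ell^{39/71},\\
(\tau/\ell)^{11/8}, & \ell^{39/71}\le\tau\le c\ell .
\end{cases}
$$
The parameter decreases with the confidence in the second range and increases in the third. A finer analysis shows that it is already decreasing at fixed confidence levels.

Section 2 formulates the problem. Section 3 proves a two-sided estimate of the quantiles. Section 4 deduces the behavior of the optimal parameter. Two auxiliary estimates are proved in Appendix A.

## 2. Optimal Choice and Confidence Level

### 2.1. *Average Case and Worst Case*

The examples are drawn independently from a distribution $\rho$ on $X\times\mathbb R$, with marginal $\nu$ on $X$ and regression function $f_0\in\mathcal H$. The expected risk $I[f]=\int(y-f(x))^2d\rho$ satisfies
$$I[f]-I[f_0]=\mathcal R[f]^2,\qquad \mathcal R[f]=\|f-f_0\|_\nu ,$$
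where $\|\cdot\|_\nu$ is the norm of $L^2(X,\nu)$. The smallest bound on the excess risk that holds with confidence $1-\eta$ is
$$Q(\lambda,\eta)=\inf\{t\ge0 : \operatorname{Prob}\{\mathcal R[f_D^\lambda]^2>t\}\le\eta\}.$$
Following [6, Eqs. (1), (3)], we let
$$\lambda_{\rm av}(\ell)\in\operatorname*{argmin}_{\lambda\in[0,\infty]}E_D\,\mathcal R[f_D^\lambda]^2,\qquad \lambda_{\rm opt}(\ell,\eta)\in\operatorname*{argmin}_{\lambda\in[0,\infty]}Q(\lambda,\eta).$$
Here $f_D^0$ is the least-squares solution of minimal norm and $f_D^\infty=0$. Since $f_D^\lambda$ is continuous in $\lambda$, both criteria are lower semicontinuous and minimizers exist. Our statements hold for every choice of minimizers.

### 2.2. *Rules Derived from Bounds*

The bound in [6] has the form $a(\lambda)+C(\ell,\eta)w(\lambda)$, where $w$ is strictly decreasing and $C$ grows with the confidence. Let $\lambda,\lambda'$ minimize such a bound at levels $\eta>\eta'$. Adding the two optimality inequalities gives
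$$(C(\ell,\eta')-C(\ell,\eta))\,(w(\lambda')-w(\lambda))\le0,$$
so that $\lambda'\ge\lambda$. This monotonicity comes from the form of the bound alone.

Even an estimate of $Q$ up to constant factors would not locate $\lambda_{\rm opt}$. We shall see that, at high confidence, the leading term of $Q$ is independent of $\lambda$ on a wide interval. This term has to be found exactly and subtracted.

## 3. A Two-Sided Estimate of the Quantiles

### 3.1. *Notations*

We make three assumptions.

- **(A1)** $X=[0,1]^d$, the density of $\nu$ is bounded above and away from zero, and $\mathcal H$ is the Sobolev space $H^s(X)$, $s>d/2$, with any equivalent Hilbert norm. We put $p=d/(2s)\in(0,1)$.
- **(A2)** $y=f_0(x)+\sigma\xi$, where $\sigma>0$ and $\xi$ is standard normal and independent of $x$.
- **(A3)** $f_0\in\mathcal H$, and for some $r\in(\frac12,1]$ the minimizer $f^\alpha$ of $I[f]+\alpha\|f\|_{\mathcal H}^2$ satisfies $\mathcal R[f^\alpha]\asymp\alpha^r$ for $0<\alpha\le1$.

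Assumption (A1) covers the Matérn kernels. The letters $c,C$ and the symbol $\asymp$ refer to positive constants depending only on $\rho$ and on the kernel $K$, unless stated otherwise.

Let $S:\mathcal H\to L^2(X,\nu)$ be the inclusion, and set
$$T=S^*S,\qquad L=SS^*,\qquad T_{\mathbf x}=\frac1\ell\sum_{i=1}^\ell\langle\cdot,K_{x_i}\rangle_{\mathcal H}K_{x_i}.$$
Let $(\mu_j,\varphi_j)$ be the eigenvalues, in decreasing order, and the orthonormal eigenfunctions of $L$. Put $f_j=\langle f_0,\varphi_j\rangle_\nu$ for $j\ge1$. The coefficients of $f_0-f^\alpha$ are $\alpha f_j/(\mu_j+\alpha)$. In particular, (A3) holds with $r=1$ exactly when $f_0=Lg$ for a nonzero $g\in L^2(X,\nu)$.

We use the following classical properties of Sobolev spaces (see [4], [9]). First,
$$\mu_j\asymp j^{-1/p},\qquad \|h\|_\infty\le C\|h\|_\nu^{1-p}\|h\|_{\mathcal H}^p. \tag{1}$$
Second, the unit ball of $\mathcal H$ is covered by $2^{j-1}$ uniform balls of radius $Cj^{-1/(2p)}$. Comparing volumes in dimension $j$ shows that the $j$th eigenvalue of $T_{\mathbf x}$ is at most $Cj^{-1/p}$, for every $\mathbf x$. Hence
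$$\log\det(1+T_{\mathbf x}/\lambda)\le C\lambda^{-p}. \tag{2}$$
Moreover, Lemma A.1 gives
$$\|f_0-f^\alpha\|_{\mathcal H}^2\le C\alpha^{2r-1},\qquad 0<\alpha\le1. \tag{3}$$

Finally, we write
$$\tau=\log\frac1\eta,\qquad u=\frac\tau\ell,\qquad \gamma=1-\frac1{2r},\qquad N=\lambda^{-p},\qquad \theta=(uN)^{1/(1-p)},$$
and
$$W_+=\max\{\lambda^{2r},\lambda u^\gamma\},\qquad W_-=\max\{N/\ell,\ u\theta\},\qquad W=W_++W_-.$$

### 3.2. *Main Result*

**Theorem 3.1.** *Assume* (A1)–(A3). *There is $c_0>0$ such that, whenever*
$$0<\eta\le\tfrac14,\qquad 0<\lambda\le c_0,\qquad (\tau+\log\ell)\lambda^{-p}\le c_0\ell, \tag{4}$$
*one has*
$$Q(\lambda,\eta)-2\sigma^2u\ \asymp\ \lambda^{2r}+\lambda u^{\gamma}+\frac{\lambda^{-p}}{\ell}+u\,(u\lambda^{-p})^{1/(1-p)}.$$

The right-hand side is of order $W$. Before the proof, we describe where the terms come from.

The terms $\lambda^{2r}$ and $\lambda^{-p}/\ell$ are the usual approximation and sample errors. The term $2\sigma^2u$ comes from a large fluctuation of the noise in a single smooth direction, which regularization hardly damps.

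Many smooth directions are almost equally likely, so the fluctuation can also align with the bias. This produces $\lambda u^\gamma$, and makes regularization more expensive at high confidence.

The last term comes from training sets that leave a small region with too few inputs. It is the term that eventually favors a larger parameter.

### 3.3. *Proofs*

The proof has three steps.

- We find the probability that the inputs amplify the noise by a factor $1+\delta$.
- For the upper bound, we share the failure probability between the inputs and the noise.
- For the lower bound, we exhibit events that produce the terms of $W$.

Dividing the outputs by $\sigma$, we assume from now on that $\sigma=1$.

Given the inputs $\mathbf x$, the error $Z=f_0-f_D^\lambda$ is Gaussian in $L^2(X,\nu)$, with mean $b_\lambda$ and covariance $V_\lambda/\ell$, where
$$b_\lambda=\lambda S(T_{\mathbf x}+\lambda)^{-1}f_0,\qquad V_\lambda=S\,T_{\mathbf x}(T_{\mathbf x}+\lambda)^{-2}S^*.$$
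We also need
$$G_\lambda=S(T_{\mathbf x}+\lambda)^{-1}S^*,\qquad A_\lambda=L(L+\lambda)^{-1},\qquad \Xi_\lambda=(T+\lambda)^{-1/2}(T_{\mathbf x}-T)(T+\lambda)^{-1/2}.$$
By functional calculus for $T_{\mathbf x}$, the operator $V_\lambda$ decreases with $\lambda$, and
$$(M-1)V_\lambda\ge MG_{M\lambda}-G_\lambda\qquad(M>1). \tag{5}$$
Indeed,
$$\frac M{t+M\lambda}-\frac1{t+\lambda}=\frac{(M-1)t}{(t+M\lambda)(t+\lambda)}\le\frac{(M-1)t}{(t+\lambda)^2}.$$

Let $Q^\circ$ be the quantile obtained when $f_0$ is replaced by zero. Anderson's inequality [2] states that adding a fixed vector to a centered Gaussian vector stochastically increases its norm. The same then holds for adding an independent random vector. Therefore
$$Q(\lambda,\eta)\ge Q^\circ(\lambda,\eta)\ge Q^\circ(\lambda',\eta)\qquad(0\le\lambda\le\lambda'). \tag{6}$$

**Lemma 3.1.** *For $\alpha,\delta\in(0,1]$,*
$$\operatorname{Prob}\{\|\Xi_\alpha\|>\delta\}\le C\alpha^{-p}\exp(-c\ell\delta^2\alpha^p). \tag{7}$$
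*For $0<\lambda\le\delta\le\frac12$,*
$$\operatorname{Prob}\{\|G_\lambda\|>1+2\delta\}\le C\lambda^{-p}\exp(-c\ell\delta^{2-p}\lambda^p). \tag{8}$$

*Proof.* We use the operator Bernstein inequality [17], [18]. Let $Y_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le U$ and $\sum_i EY_i^2\le\Sigma$. Then, for $t\ge\|\Sigma\|^{1/2}+U/3$,
$$\operatorname{Prob}\Big\{\Big\|\sum_i Y_i\Big\|>t\Big\}\le C\,\frac{\operatorname{Tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+Ut/3}\Big).$$
By (1),
$$\|(T+\alpha)^{-1/2}K_x\|_{\mathcal H}^2=\sup_{h\neq0}\frac{h(x)^2}{\|h\|_\nu^2+\alpha\|h\|_{\mathcal H}^2}\le C\alpha^{-p}=:U.$$
So the inequality applies to $\ell\,\Xi_\alpha$ with $\Sigma=\ell U\,T(T+\alpha)^{-1}$ and $t=\ell\delta$. Here $\operatorname{Tr}\Sigma/\|\Sigma\|\le C\alpha^{-p}$. If the condition on $t$ fails, then $\ell\delta^2\alpha^p\le C$ and (7) is trivial. This proves (7).

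Now take $\alpha=\lambda/\delta$. If $\|\Xi_\alpha\|\le\delta$, then $T_{\mathbf x}+\lambda\ge(1-\delta)T$, so $\|G_\lambda\|\le(1-\delta)^{-1}\le1+2\delta$. This gives (8). □

The next lemma shows that the exponent in (8) has the right order, even for the smaller operator $V_\lambda$.

**Lemma 3.2.** *Put $\Lambda=\ell\delta^{2-p}\lambda^p$. There are $c,C_1>0$ such that, if $0<\delta\le c$, $0<\lambda\le c\delta$ and $\Lambda\ge\log(1/\lambda)$, then*
$$\operatorname{Prob}\{\|V_\lambda\|\ge1+\delta\}\ge e^{-C_1\Lambda}.$$

*Proof.* We shall fix a large $M\ge2$, and then take the constant $c$ of the statement small.

Dilate a smooth bump function supported in the interior of $X$. For each $k\ge1$ this gives a function $h$, supported in a cube $X_k$, with
$$\nu(X_k)\asymp1/k,\qquad \|h\|_\nu=1,\qquad \|h\|_\infty^2\le Ck,\qquad \|h\|_{\mathcal H}^2\le Ck^{1/p}.$$
Choose $k\asymp(\delta/(M\lambda))^p$ so that $M\lambda\|h\|_{\mathcal H}^2\le\delta$. Then $\nu(X_k)\le\frac12$, and $\ell\delta^2/k\asymp M^p\Lambda$ with constants independent of $M$. Consider the event
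$$\mathcal E=\Big\{\frac1\ell\sum_i h(x_i)^2\le1-4\delta\Big\}.$$

Let $\nu'$ be the probability measure whose density with respect to $\nu$ is $1-8\delta$ on $X_k$ and constant elsewhere. Its Kullback–Leibler divergence from $\nu$ is at most its $\chi^2$ divergence, which is at most $C\delta^2/k$. Under $\nu'$, the average defining $\mathcal E$ has mean $1-8\delta$ and variance at most $Ck/\ell$. Since $\Lambda$ is large, Chebyshev's inequality gives $\operatorname{Prob}'(\mathcal E)\ge\frac12$. The entropy inequality
$$\operatorname{Prob}'(\mathcal E)\log\frac1{\operatorname{Prob}(\mathcal E)}\le\ell\,\mathrm{KL}(\nu'\|\nu)+\log2$$
now yields $\operatorname{Prob}(\mathcal E)\ge\exp(-CM^p\Lambda)$.

By (8), the event $\mathcal F=\{\|G_\lambda\|>1+2M\delta\}$ has probability at most $C\exp(\Lambda-c'M^{2-p}\Lambda)$, with $c'>0$ independent of $M$. As $2-p>p$, we can fix $M$ so that this is at most $\frac12\operatorname{Prob}(\mathcal E)$.

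On $\mathcal E$, the Schwarz inequality gives
$$\langle G_{M\lambda}h,h\rangle_\nu\ge\frac1{\langle(T_{\mathbf x}+M\lambda)h,h\rangle_{\mathcal H}}\ge\frac1{1-3\delta}\ge1+3\delta.$$
Hence, on $\mathcal E\setminus\mathcal F$, inequality (5) gives
$$\langle V_\lambda h,h\rangle_\nu\ge\frac{M(1+3\delta)-1-2M\delta}{M-1}\ge1+\delta. \qquad\square$$

For typical inputs we use a perturbation bound, in which $\|\cdot\|_1$ is the trace norm.

**Lemma 3.3.** *If $0<\lambda\le1$ and $\|\Xi_\lambda\|\le\delta\le\frac12$, then*
$$\|b_\lambda-(f_0-f^\lambda)\|_\nu\le C\delta\lambda^r,\qquad \|V_\lambda-A_\lambda^2\|\le C\delta,\qquad \|V_\lambda-A_\lambda^2\|_1\le C\delta N.$$
*In particular, for $h\in\mathcal H$ with $\|h\|_\nu=1$,*
$$\langle V_\lambda h,h\rangle_\nu\ge1-2\lambda\|h\|_{\mathcal H}^2-C\delta. \tag{9}$$

*Proof.* Let $B=S(T+\lambda)^{-1/2}$. Then $BB^*=A_\lambda$, $\|B\|\le1$ and $\operatorname{Tr}BB^*\le CN$. We have
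$$V_\lambda=B(1+\Xi_\lambda)^{-1}(B^*B+\Xi_\lambda)(1+\Xi_\lambda)^{-1}B^*.$$
The operator between $B$ and $B^*$ differs from $B^*B$ by at most $C\delta$ in norm. This gives both estimates on $V_\lambda$. Next,
$$b_\lambda-(f_0-f^\lambda)=B\big((1+\Xi_\lambda)^{-1}-1\big)(T+\lambda)^{1/2}(f_0-f^\lambda),$$
and $\|(T+\lambda)^{1/2}(f_0-f^\lambda)\|_{\mathcal H}\le C\lambda^r$ by (A3) and (3). Finally, (9) follows from $1-\mu^2/(\mu+\lambda)^2\le2\lambda/\mu$. □

For the rest of this section we assume (4). We write $o(W)$ for a quantity bounded in modulus by $\varepsilon W$, where $\varepsilon\to0$ as $c_0\to0$. Put
$$\beta=\max\{\lambda,u^{1/(2r)}\},\qquad \delta_0=C_2\sqrt{N\log(1/u)/\ell},$$
so that $W_+=\lambda\beta^{2r-1}$. Since $N\le1/u\le\ell$, inequality (7) lets us fix $C_2$ so that $\|\Xi_\lambda\|\le\delta_0$ with probability greater than $\frac12$. Also $\delta_0^2\le Cc_0$.

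The following quantities are all $o(W)$:
$$\frac{\log^2\ell}{\ell},\qquad \lambda u^{3/4},\qquad \frac{\lambda^r}{\sqrt\ell},\qquad \delta_0\lambda^r(\lambda^r+\sqrt u),\qquad u\delta_0. \tag{10}$$
For the first, use $W\ge\ell^{-2r/(2r+p)}$. For the second, use $\gamma\le\frac12$. For the third and fourth, use $\lambda^r\sqrt{N/\ell}\le W$ and $\lambda^{2r}\le W$. For the last, observe that
$$W\ge(\lambda u^\gamma)^p(u\theta)^{1-p}=u^{2-p/(2r)},$$
whence $(u\delta_0)^2\le Cu^{p/(2r)}\log(1/u)\,W^2$.

We now prove the upper bound. The exponential identity in its proof is the Gaussian case of the self-normalized bounds of [1], in the additive form found in [12].

**Lemma 3.4.** $Q(\lambda,\eta)\le2u+CW$.

*Proof.* We have $f^\beta=S^*g$ with $g=(f_0-f^\beta)/\beta$ and $\|g\|_\nu\le C\beta^{r-1}$. Hence
$$Z=\lambda G_\lambda g+S(T_{\mathbf x}+\lambda)^{-1/2}U,\qquad U=(T_{\mathbf x}+\lambda)^{-1/2}\Big(\lambda(f_0-f^\beta)-\frac1\ell\sum_i\xi_iK_{x_i}\Big).$$
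With $\Gamma=\max\{\|G_\lambda\|-1,0\}$, this gives
$$\|Z\|_\nu\le C(1+\Gamma)\lambda\beta^{r-1}+\sqrt{1+\Gamma}\,\|U\|_{\mathcal H}. \tag{11}$$

Given $\mathbf x$, the vector $U$ is Gaussian with covariance $T_{\mathbf x}(T_{\mathbf x}+\lambda)^{-1}/\ell$. For $0\le v<1$,
$$E\exp\big((a+\sqrt v\,\xi)^2/2\big)=(1-v)^{-1/2}\exp\big(a^2/(2(1-v))\big).$$
Applying this in an eigenbasis of $T_{\mathbf x}$, we find that the variable $Y$ defined by
$$\ell\|U\|_{\mathcal H}^2=2Y+\log\det(1+T_{\mathbf x}/\lambda)+\ell\lambda\|f_0-f^\beta\|_{\mathcal H}^2$$
satisfies $E(e^Y\mid\mathbf x)=1$. By (2) and (3),
$$\|U\|_{\mathcal H}^2\le2Y/\ell+CW. \tag{12}$$

It remains to control $(1+\Gamma)Y$. Since $\ell\lambda^p=\tau\theta^{p-1}$, inequality (8) reads
$$\operatorname{Prob}\{\Gamma>v\}\le CN\exp\big(-c\tau v(v/\theta)^{1-p}\big),\qquad 2\lambda\le v\le1.$$
Set $\Gamma_0=M\theta+2\lambda$, with $M$ a large constant. Then $\Gamma_0<1$ for $c_0$ small, and the last bound is at most $CNe^{-2\tau v}$ on $[\Gamma_0,1]$. Integration by parts gives
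$$E\big(e^{\tau\Gamma};\ \Gamma_0<\Gamma\le1\big)\le CN.$$
Moreover, $\operatorname{Prob}\{\Gamma>1\}\le CNe^{-c\ell/N}\le\eta/2$ by (4).

Let $t=(1+\Gamma_0)\tau+4\log\ell$. Using $1/(1+\Gamma)\ge1-\Gamma$, we obtain
$$
\begin{aligned}
\operatorname{Prob}\{(1+\Gamma)Y>t,\ \Gamma\le1\}
&\le E\big(e^{-t/(1+\Gamma)};\ \Gamma\le1\big)\\
&\le\frac{\eta}{\ell^2}\Big(1+E\big(e^{\tau\Gamma};\ \Gamma_0<\Gamma\le1\big)\Big)\le\frac\eta2 .
\end{aligned}
$$
By (10), $2t/\ell\le2u+CW$. Thus (11) and (12) give, with probability at least $1-\eta$,
$$\|Z\|_\nu\le C\lambda\beta^{r-1}+\sqrt{2u+CW}.$$
Squaring proves the claim, because $\lambda\beta^{r-1}\sqrt u$ and $(\lambda\beta^{r-1})^2$ are both at most $W_+$. □

For the lower bounds, note that $Q\ge t$ whenever $\operatorname{Prob}\{\|Z\|_\nu^2\ge t\}>\eta$. For $0<q\le\frac12$, define $z_q\ge0$ by $\operatorname{Prob}\{\xi>z_q\}=q$. The usual Gaussian tail estimates give
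$$2\log(1/q)-\log(1+\log(1/q))-C\le z_q^2\le2\log(1/q). \tag{13}$$

**Lemma 3.5.** $Q^\circ(\lambda,\eta)\ge2u+cW_--o(W)$.

*Proof.* With $f_0$ replaced by zero, and given $\mathbf x$, the variable $\ell\|Z\|_\nu^2$ has the law of $\sum_j v_j\xi_j^2$. Here $v_1\ge v_2\ge\cdots$ are the eigenvalues of $V_\lambda$.

Suppose that $\|\Xi_\lambda\|\le\delta_0$. Lemma 3.3, with $h=\varphi_1$, and (1) give
$$1-C\lambda-C\delta_0\le v_1\le2,\qquad \sum_jv_j\asymp N.$$
By Chebyshev's inequality, $\sum_{j\ge2}v_j\xi_j^2\ge cN$ with probability at least $\frac12$. Independently, $\xi_1^2\ge z_{2\eta}^2$ with probability $4\eta$. After averaging over $\mathbf x$, the three events occur together with probability greater than $\eta$. By (10) and (13),
$$Q^\circ(\lambda,\eta)\ge2u+cN/\ell-o(W). \tag{14}$$

If $\tau\theta\le\log^2\ell$ or $\lambda\ge u^{1/4}\theta$, then $u\theta=o(W)$ by (10), and we are done.

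Otherwise, fix a small $\varepsilon>0$. For $c_0$ small, Lemma 3.2 applies with $\delta=\varepsilon\theta$ and $\Lambda=\varepsilon^{2-p}\tau\theta$. Put $q=\eta e^{C_1\Lambda}\le\frac12$. The events $v_1\ge1+\delta$ and $\xi_1^2\ge z_q^2$ occur together with probability at least $2\eta$. So (13) gives
$$\ell Q^\circ(\lambda,\eta)\ge(1+\varepsilon\theta)(2\tau-2C_1\Lambda)-C\log\ell\ge2\tau+(2\varepsilon-4C_1\varepsilon^{2-p})\tau\theta-C\log\ell.$$
Since $p<1$, we may take $\varepsilon$ with $4C_1\varepsilon^{1-p}\le1$. Then $Q^\circ\ge2u+\varepsilon u\theta-o(W)$, which together with (14) proves the lemma. □

**Lemma 3.6.** $Q(\lambda,\eta)\ge2u+cW_+-o(W)$.

*Proof.* Let $M\ge1$ be a large constant, and set
$$\alpha=M\beta,\qquad h=\frac{f_0-f^\alpha}{\mathcal R[f^\alpha]}.$$
For $c_0$ small we have $\alpha\le1$, so $\|h\|_{\mathcal H}^2\le C/\alpha$ by (A3) and (3). Since $\lambda\le\alpha$,
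$$\langle f_0-f^\lambda,h\rangle_\nu=\frac1{\mathcal R[f^\alpha]}\sum_j\frac{\lambda\alpha f_j^2}{(\mu_j+\lambda)(\mu_j+\alpha)}\ge\frac\lambda\alpha\mathcal R[f^\alpha]\ge m:=c_3M^{r-1}\lambda\beta^{r-1}.$$
Here $c_3\le1$ is independent of $M$, and $m\le\lambda^r$.

Suppose that $\|\Xi_\lambda\|\le\delta_0$. By (9),
$$\langle V_\lambda h,h\rangle_\nu\ge v:=1-\frac{C_3\lambda}{M\beta}-C\delta_0,$$
with $C_3$ independent of $M$. We may assume $v\ge\frac14$. Put $t=z_{2\eta}\sqrt{v/\ell}$. By Lemma 3.3, with conditional probability at least $2\eta$,
$$\|Z\|_\nu\ge\langle Z,h\rangle_\nu\ge m+t-C\delta_0\lambda^r.$$
This event has unconditional probability greater than $\eta$. Since $m+t\le\lambda^r+\sqrt{2u}$, (10) yields $Q\ge(m+t)^2-o(W)$.

By (10), (13) and $u\lambda/\beta\le W_+$,
$$t^2\ge2u-\frac{2C_3}MW_+-o(W),\qquad 2t\ge\sqrt u-\frac C{\sqrt\ell}.$$
Each of the two possible values of $\beta$ gives $m+\sqrt u\ge c_3M^{r-1}\beta^r$. Writing $(m+t)^2=t^2+m(m+2t)$ and using (10) once more, we get
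$$Q\ge2u+\big(c_3^2M^{2r-2}-2C_3M^{-1}\big)W_+-o(W).$$
As $r>\frac12$, the coefficient of $W_+$ is positive for $M$ large. □

*Proof of Theorem 3.1.* The upper bound is Lemma 3.4. Lemmas 3.5 and 3.6, with (6), give $Q\ge2u+c\max\{W_+,W_-\}-o(W)$. The last term is absorbed by taking $c_0$ small. □

## 4. Behavior of the Optimal Parameter

We now minimize the quantile over all $\lambda\in[0,\infty]$. Define
$$u_1=\ell^{-2r/(2r+p)},\qquad u_2=\ell^{-1/(2+p-p^2/(2r))}.$$
Since $p<2r$, we have $u_1<\ell^{-1/2}<u_2$ for $\ell>1$.

**Theorem 4.1.** *Assume* (A1)–(A3). *There are $c_1>0$ and $\ell_0$ such that, for $\ell\ge\ell_0$ and $e^{-c_1\ell}\le\eta\le\frac14$,*
$$
\lambda_{\rm opt}(\ell,\eta)\asymp\lambda_*:=
\begin{cases}
\ell^{-1/(2r+p)}, & u\le u_1,\\
(\ell u^{\gamma})^{-1/(1+p)}, & u_1\le u\le u_2,\\
u^{1+(1-p)/(2r)}, & u_2\le u\le c_1.
\end{cases}
$$
*Moreover,*
$$\min_\lambda Q(\lambda,\eta)-2\sigma^2u\asymp\lambda_*^{2r}+\lambda_*u^\gamma.$$

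*Proof.* Regard $W_\pm$ as functions of $\lambda$. For $M\ge1$,
$$W_+(M\lambda)\ge MW_+(\lambda),\qquad W_-(\lambda/M)\ge M^pW_-(\lambda). \tag{15}$$
The equations $W_+=N/\ell$ and $W_+=u\theta$ have the respective solutions
$$\lambda_a=\min\{\ell^{-1/(2r+p)},(\ell u^\gamma)^{-1/(1+p)}\},\qquad \lambda_b=u^{1+(1-p)/(2r)}.$$
So $W_+=W_-$ at $\max\{\lambda_a,\lambda_b\}$, which equals $\lambda_*$. Let $W_*$ be their common value.

As $\ell\to\infty$ and $u\to0$, both $\lambda_*$ and $W_*$ tend to zero. Moreover,
$$u\lambda_*^{-p}\le u^{(1-p)(1-p/(2r))},\qquad \lambda_*^{-p}/\ell\le\ell^{-1/(1+p)}.$$
Fix $M\ge1$. For $\ell$ large and $u$ small, (4) therefore holds on $[\lambda_*/M,c_0]$, and
$$Q(\lambda_*,\eta)\le2u+CW_*.$$
We claim that, with $c$ independent of $M$,
$$Q(\lambda,\eta)\ge2u+cM^pW_*\qquad\text{for all }\lambda\notin(\lambda_*/M,\,M\lambda_*). \tag{16}$$

For $M\lambda_*\le\lambda\le c_0$, this follows from Theorem 3.1 and (15).

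For $0\le\lambda\le\lambda_*/M$, use (6) and apply Lemma 3.5 at $\lambda_*/M$. There $W\le2W_-$, so the error term is absorbed and (15) gives the claim.

For $\lambda>c_0$, the resolvent identity gives
$$\|b_\lambda-(f_0-f^\lambda)\|_\nu\le C\|T_{\mathbf x}-T\|/c_0.$$
By (7), for large $\ell$ we have $\|b_\lambda\|_\nu\ge\frac12\mathcal R[f^{c_0}]$ with probability greater than $\frac12$. By symmetry of the noise, $\|Z\|_\nu\ge\|b_\lambda\|_\nu$ with conditional probability at least $\frac12$. Thus $Q\ge\frac14\mathcal R[f^{c_0}]^2$. This is a positive constant, so (16) holds once $u$ and $W_*$ are small.

Taking $M$ large in (16) locates every minimizer. The estimate of the minimum then follows from Theorem 3.1. □

To compare with earlier results, the bounds of [5], [11] on the excess risk have the form $C\tau^2\ell^{-2r/(2r+p)}$, for $\ell$ large depending on $\tau$. They hold for more general kernels and noise. Under our assumptions, Theorem 4.1 shows that the best attainable quantile is of order $\ell^{-2r/(2r+p)}+\tau/\ell$. It equals $(2+o(1))\sigma^2\tau/\ell$ when $u/u_1\to\infty$ and $u\to0$, and the theorem gives the exact order of the next term.

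### 4.1. *Fixed Confidence Levels*

For fixed $\eta$, Theorem 4.1 does not distinguish between confidence levels. The next result does.

**Theorem 4.2.** *Assume* (A1), (A2) *and $f_0=Lg$ with $0\neq g\in L^2(X,\nu)$. Fix $0<\eta'<\eta\le\frac14$. There is $c>0$ such that, for all sufficiently large $\ell$,*
$$\frac{\lambda_{\rm opt}(\ell,\eta')}{\lambda_{\rm opt}(\ell,\eta)}\le1-c\,\ell^{-p/(4+2p)},\qquad \frac{\lambda_{\rm opt}(\ell,\eta)}{\lambda_{\rm av}(\ell)}\le1-c\,\ell^{-p/(4+2p)}.$$

Near an optimum, a small increase of $\lambda$ exchanges sample error for the same amount of approximation error. The proof shows that this exchange increases the variance of the risk.

*Proof.* Here constants may depend on $\eta,\eta'$, and $o(\cdot)$ refers to $\ell\to\infty$. Write
$$\lambda=e^t\ell^{-1/(2+p)},\qquad n=\ell^{p/(2+p)},\qquad a_j=\frac{\mu_j}{\mu_j+\lambda},\qquad g_j=\langle g,\varphi_j\rangle_\nu.$$
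The coefficients of $f_0-f^\lambda$ are $\lambda a_jg_j$, and $\ell\lambda^2=ne^{2t}$. For $k=1,2,3$, set
$$m_k(t)=2^{k-1}(k-1)!\,\Big(\sum_ja_j^{2k}+k\,ne^{2t}\sum_ja_j^{2k}g_j^2\Big),$$
and put $\omega=\sqrt{m_2}$ and $\chi=m_3/(6m_2)$.

We have $da_j/dt=-a_j(1-a_j)$. Hence, uniformly on bounded intervals of $t$, the $m_k$ and their first two derivatives are $O(n)$, and $m_2\asymp n$. It follows that $\omega$ and its first two derivatives are $O(\sqrt n)$, while $\chi$ and its first two derivatives are $O(1)$.

*Step 1: expansion of the criteria.* We show that, uniformly on bounded intervals of $t$,
$$\ell\,E_D\mathcal R[f_D^\lambda]^2=m_1+o(1),\qquad \ell Q(\lambda,\eta)=m_1+z_\eta\,\omega+(z_\eta^2-1)\chi+o(1), \tag{17}$$
and likewise for $\eta'$.

By (7), outside an event of probability $\ell^{-3}$ we have $\|\Xi_\lambda\|\le\delta_1:=C\sqrt{n\log\ell/\ell}$. For such inputs, Lemma 3.3 and formula (19) below show that the first three conditional cumulants of $\ell\|Z\|_\nu^2$ are $m_k+O(n\delta_1)$. Since $p<1$,
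$$n\delta_1=C\sqrt{n^3\log\ell/\ell}\longrightarrow0.$$
For all inputs, the conditional mean is at most $C\ell+C/\lambda\le C\ell$. This proves the first formula.

For the nonexceptional inputs, Lemma A.2 gives, uniformly for bounded $w$,
$$\operatorname{Prob}\{\ell\|Z\|_\nu^2\le m_1+z_\eta\omega+w\mid\mathbf x\}=1-\eta+\frac{\phi(z_\eta)}{\omega}\big(w-(z_\eta^2-1)\chi\big)+o(n^{-1/2}),$$
where $\phi$ is the standard normal density. Average over $\mathbf x$ and take $w=(z_\eta^2-1)\chi\pm\varepsilon$, with $\varepsilon>0$ arbitrary. This proves the second formula.

*Step 2: localization.* By Theorem 4.1, the two quantile minimizers correspond to bounded values of $t$. The same holds for $\lambda_{\rm av}$. Indeed, the minimal mean is $O(n/\ell)$ by (17), the mean is always at least $\frac14Q(\lambda,\frac14)$, and (16) applies with $W_*=n/\ell$.

Fix a bounded interval containing all these values of $t$ at distance at least one from its endpoints. On this interval,
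$$m_2-4m_1=\sum_j(2a_j^4-4a_j^2)-4ne^{2t}\sum_ja_j^2(1-a_j^2)g_j^2.$$
The derivative of the last term is bounded in modulus by $Cn\sum_j(1-a_j)g_j^2$, which is $o(n)$ by dominated convergence. So, by (1),
$$(m_2-4m_1)'=8\sum_ja_j^2(1-a_j^2)(1-a_j)+o(n)\ge cn. \tag{18}$$

*Step 3: comparison.* Let $\Psi,\widetilde\Psi$ be the main terms in (17) for the levels $\eta,\eta'$, respectively, or else for the mean and the level $\eta$. In both cases
$$\widetilde\Psi-\Psi=\zeta\omega+\zeta_1\chi,$$
with constants $\zeta>0$ and $\zeta_1$. Let $t,\tilde t$ be the corresponding exact minimizers.

They minimize $\Psi,\widetilde\Psi$ up to $o(1)$, and the first two derivatives of these functions are $O(n)$. Comparing $t$ with $t-\Psi'(t)/(Cn)$, and similarly for $\tilde t$, we get
$$\Psi'(t)=o(\sqrt n),\qquad \widetilde\Psi'(\tilde t)=o(\sqrt n).$$
In particular $m_1'(t)=O(\sqrt n)$. By (18), $\omega'(t)\ge c\sqrt n$, and so $\widetilde\Psi'(t)\ge c\sqrt n$. The bound on $\widetilde\Psi''$ now gives
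$$|\tilde t-t|\ge c/\sqrt n.$$

Suppose that $h=\tilde t-t>0$. From $\Psi(t)\le\Psi(\tilde t)+o(1)$ we get
$$m_1(\tilde t)-m_1(t)\ge-C\sqrt n\,h-o(1).$$
By (18), $m_2(\tilde t)-m_2(t)\ge cnh$, and therefore
$$\omega(\tilde t)-\omega(t)\ge c\sqrt n\,h.$$
On the other hand, adding the two approximate optimality inequalities gives
$$(\widetilde\Psi-\Psi)(\tilde t)\le(\widetilde\Psi-\Psi)(t)+o(1),$$
so $\omega(\tilde t)-\omega(t)\le Ch+o(1)$. Since $\sqrt n\,h\ge c$, the two estimates are incompatible for large $\ell$. Hence $\tilde t\le t-c/\sqrt n$, which is the assertion. □

## 5. Conclusions

The worst-case optimal parameter of the regularized least-squares algorithm is not monotone in the confidence level. A large fluctuation of the noise can align with the bias, and the protection against this is to regularize less. A shortage of inputs in a small region amplifies the noise, and the protection against this is to regularize more. The second effect prevails only when $\log(1/\eta)$ exceeds a power of $\ell$ greater than $\frac12$. Throughout the decreasing range, the dependence on $\lambda$ lies in the second-order term of the quantile, which is why estimates up to constant factors do not detect it.

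The lower bounds use Gaussian noise of constant variance, and Theorem 4.2 is proved only for $r=1$. We leave open other noise laws, regression functions outside $\mathcal H$, and the direction of the effect at fixed confidence when $r<1$.

## Appendix A. Two Auxiliary Estimates

**Lemma A.1.** *Assumption* (A3) *implies* (3).

*Proof.* We have
$$\|f_0-f^\alpha\|_{\mathcal H}^2=\sum_j\frac{\alpha^2f_j^2}{\mu_j(\mu_j+\alpha)^2}.$$
The terms with $\mu_j>\alpha$ contribute at most $\mathcal R[f^\alpha]^2/\alpha$. For $\beta=2^{-i}\alpha$, $i\ge0$, the terms with $\beta/2<\mu_j\le\beta$ contribute at most $8\mathcal R[f^\beta]^2/\beta\le C\beta^{2r-1}$. Since $r>\frac12$, these bounds sum to at most $C\alpha^{2r-1}$. □

The second estimate is a standard Edgeworth expansion. We include the proof because we need it uniformly in the mean and covariance.

**Lemma A.2.** *Let $Y$ be the squared norm of a Gaussian vector with mean $a$ and covariance $V$. Suppose that $\|V\|\le2$, $\operatorname{Tr}V+\|a\|^2\le Cn$ and $\operatorname{Tr}V^2\ge cn$, with $n\ge1$. The cumulants of $Y$ are*
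$$\kappa_k=2^{k-1}(k-1)!\,\big(\operatorname{Tr}V^k+k\langle V^{k-1}a,a\rangle\big). \tag{19}$$
*With $\Phi$ the standard normal distribution function, and $C'$ depending only on $c,C$,*
$$\sup_y\Big|\operatorname{Prob}\{Y\le\kappa_1+y\sqrt{\kappa_2}\}-\Phi(y)+\frac{\kappa_3}{6\kappa_2^{3/2}}(y^2-1)\phi(y)\Big|\le\frac{C'}n.$$

*Proof.* Let $v_j$ be the eigenvalues of $V$, and $a_j$ the coordinates of $a$ in an eigenbasis. Then
$$Ee^{iwY}=\prod_j(1-2iwv_j)^{-1/2}\exp\Big(\frac{iwa_j^2}{1-2iwv_j}\Big).$$
Expanding the logarithm gives (19). Hence $\kappa_2\asymp n$ and $\kappa_k/k!\le C4^kn$. The exponential factors have modulus at most one, so
$$|Ee^{iwY}|\le\prod_j(1+4w^2v_j^2)^{-1/4}\le\exp(-cn\min\{w^2,1\}).$$

Let $\psi$ be the characteristic function of $(Y-\kappa_1)/\sqrt{\kappa_2}$, and put
$$\psi_0(w)=e^{-w^2/2}\Big(1+\frac{\kappa_3(iw)^3}{6\kappa_2^{3/2}}\Big).$$
For $|w|\le c'\sqrt n$, with $c'$ small, the cumulant series gives
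$$|\psi(w)-\psi_0(w)|\le Cn^{-1}(w^4+w^6)e^{-w^2/4}.$$
For larger $|w|$, both functions are at most $Ce^{-cn}$ in modulus. By Esseen's smoothing inequality [10, Section XVI.3], the supremum in the statement is at most
$$\frac1\pi\int_{-n}^n\frac{|\psi(w)-\psi_0(w)|}{|w|}\,dw+\frac Cn\le\frac{C'}n. \qquad\square$$

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, Improved algorithms for linear stochastic bandits, *Adv. Neural Inf. Process. Syst.* **24** (2011).

[2] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.* **6** (1955), 170–176.

[3] T. B. Armstrong and M. Kolesár, Simple and honest confidence intervals in nonparametric regression, *Quant. Econ.* **11** (2020), 1–39.

[4] M. Sh. Birman and M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mat. Sb.* **73** (1967), 331–355.

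[5] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.* **7** (2007), 331–368.

[6] E. De Vito, A. Caponnetto, and L. Rosasco, Model selection for regularized least-squares algorithm in learning theory, *Found. Comput. Math.* **5** (2005), 59–85.

[7] R. DeVore, G. Kerkyacharian, D. Picard, and V. Temlyakov, Approximation methods for supervised learning, *Found. Comput. Math.* **6** (2006), 3–58.

[8] D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* **22** (1994), 238–270.

[9] D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press, Cambridge, 1996.

[10] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York, 1971.

[11] S. Fischer and I. Steinwart, Sobolev norm learning rates for regularized least-squares algorithms, *J. Mach. Learn. Res.* **21** (2020); arXiv:1702.07254.

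[12] H. Flynn and D. Reeb, Tighter confidence bounds for sequential kernel regression, in *AISTATS*, 2025; arXiv:2403.12732.

[13] D. Hsu, S. M. Kakade, and T. Zhang, Random design analysis of ridge regression, *Found. Comput. Math.* **14** (2014), 569–600.

[14] Y. Li, H. Zhang, and Q. Lin, On the asymptotic learning curves of kernel ridge regression under power-law decay, *Adv. Neural Inf. Process. Syst.* **36** (2023).

[15] Y. Li, H. Zhang, and Q. Lin, On the saturation effect of kernel ridge regression, in *ICLR*, 2023; arXiv:2405.09362.

[16] T. Ma, K. A. Verchand, and R. J. Samworth, High-probability minimax lower bounds, arXiv:2406.13447, 2024.

[17] S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, *Statist. Probab. Lett.* **127** (2017), 111–119.

[18] J. A. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.* **8** (2015), 1–230.

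[19] Y. Zhu and Y. Lu, High-dimensional interpolators can be fragile: Heavy tails and high-dimensional large deviations, arXiv:2607.09547, 2026.
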